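# Convergence to Global Minima from All Initial States at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng, Georgii and Brown found gain functions for which each solution of $dx_t=\alpha(t)(-\nabla U(x_t)dt+\beta(t)dB_t)$ approaches the global minima of $U$. We ask whether all solutions that start in a bounded set, and are driven by the same Brownian motion, do so together. All potentials are smooth with bounded Hessian. If $\nabla U$ is dissipative and the global minima are nondegenerate, the answer is yes for a large enough cooling constant. In dimension $N\ge2$, however, barrier heights do not control this constant. Among perturbations of $U$ supported in a fixed ball away from the global minima, with slope at most $G$ and arbitrarily small height, its worst value is of exact order $G$ as $G\to\infty$. For $U=\sqrt{1+|x|^2}$ and $N\ge2$, a periodic perturbation of arbitrarily small height defeats every cooling constant.

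**Keywords:** Simulated annealing; Robbins–Monro procedures; gain function; stochastic flow; synchronization by noise.

## 1 Introduction

Feng, Georgii and Brown [5] study the equation
$$dx_t=\alpha(t)\big(-\nabla U(x_t)\,dt+\beta(t)\,dB_t\big)\tag{1.1}$$
in $\mathbb R^N$, with a positive deterministic gain function satisfying
$$s(t):=\int_0^t\alpha(u)\,du\to\infty,\qquad \alpha(t)\beta(t)^2=\frac{\gamma^2}{\log(s(t)+c_1)},\qquad c_1>1.\tag{1.2}$$
They show that for $\gamma$ above the critical value of simulated annealing, the solution from any given initial state converges in probability to the set $A$ of global minima. They illustrate this by starting from 21 points of an interval, all of which arrive.

Does the whole interval arrive? One Brownian path drives (1.1) from every initial state, so one can ask whether
$$\sup_{x_0\in K}\operatorname{dist}(x_t,A)\to0\quad\text{in probability, for every bounded }K.\tag{1.3}$$
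We call this *simultaneous convergence*. It says that the success of a run does not depend on its initial state, even if that state is chosen with knowledge of the noise.

For one initial state, the required size of $\gamma$ is governed by the depths of the wells of $U$ [2, 7, 8, 11, 12]. The merging of solutions under common noise has been studied at constant temperature, notably in [9, 14]. Flandoli, Gess and Scheutzow [6] give a general criterion for bounded sets to collapse. They check its contraction hypothesis for drifts that are monotone on arbitrarily large balls, and for more general gradient systems they treat finitely many initial states. For radially symmetric potentials, Vorkastner [15] shows that sets can approach the attractor much more slowly than points. We know of no earlier study of (1.3) under cooling.

In Section 2.1 we prove (1.3) for large $\gamma$ when $U$ has bounded Hessian, dissipative gradient and nondegenerate global minima. No convexity at infinity is needed. In Section 2.2 we show that for $N\ge2$ a perturbation of arbitrarily small height can destroy (1.3) for any prescribed $\gamma$. Section 2.3 shows that the two bounds have the same order in the slope of the perturbation. Thus one initial state is sensitive to the *height* of a perturbation, while a ball of initial states is sensitive to its *slope*. Section 3 restates the results for the statistical procedures of [5].

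The idea of the positive result is that a rapidly oscillating noise path replaces $U$ by an average of its translates, as in vibrational control [10]. A suitable average is convex on a large ball. We combine this rare contraction with local stability, following the scheme of [6]. For the negative result we use a lattice of small pits. A connected set caught in one pit has other points just outside it. These can travel around the pit into the next one far more easily than the trapped point can escape. Passing to a fresh point of a connected set in this way is a device from the study of expansion in stochastic flows [4, 13].

## 2 Main Results

### 2.1 Simultaneous Convergence

All potentials below are $C^\infty$ with bounded Hessian. On the time scale $s(t)$, which we again call $t$, equation (1.1) becomes
$$dz_t=-\nabla U(z_t)\,dt+dW_t,\qquad W_t=\int_0^t\sqrt{2\varepsilon(u)}\,d\tilde B_u,\tag{2.1}$$
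where $\tilde B$ is a Brownian motion and
$$\varepsilon(t)=\frac{c}{\log(t+c_1)},\qquad c=\gamma^2/2.\tag{2.2}$$
We call $c$ the *cooling constant*. Equation (2.1) can be solved path by path. It defines homeomorphisms $\varphi_{s,t}$ of $\mathbb R^N$, and we put $\varphi_t=\varphi_{0,t}$. We write $B(x,r)$ for a closed ball and $\|\cdot\|$ for the supremum norm.

**Example 1.** Let $N=1$ and let $A$ be a single point. The flow preserves order, so an interval converges as soon as its endpoints do. Simultaneous convergence is then equivalent to convergence from each initial state. This is the usual argument for monotone systems [3].

In general dimension we assume:

**(H)** There are $\mu>0$ and $M$ with $x\cdot\nabla U(x)\ge\mu|x|^2-M$ for all $x$, and $\nabla^2U$ is positive definite at every point of $A$.

**Theorem 1.** *Let $U$ satisfy (H), and let $O$ be an open ball whose closure misses $A$. There is a constant $C(U,O)$ with the following property. Suppose that $g\in C_c^\infty(O)$ and*
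$$\|g\|<\min_{\bar O}U-\min U,\qquad c>C(U,O)\,(1+\|\nabla g\|).$$
*Then the flow of $U+g$ under the schedule (2.2) converges simultaneously. Moreover, almost surely, for every bounded $K$,*
$$\limsup_{t\to\infty}\,t^{-1}\log\operatorname{diam}\varphi_t(K)<0.$$

The choice $g=0$ gives the result for $U$ itself.

A *control* is a path $w\in H^1([0,T];\mathbb R^N)$ with $w(0)=0$, used in place of the noise in (2.1). Its *action* is $I(w)=\frac14\int_0^T|\dot w|^2$. We shall often use the following consequence of Gronwall's inequality. On a bounded time interval, a solution changes little if its initial state, drift and driving path change little in the supremum norm. The estimate involves only the Lipschitz constant of the unperturbed drift.

Let $\sigma_j=\sup_{j\le s\le t\le j+1}|W_t-W_s|$. These variables are independent.

**Lemma 1.** *Let $\varepsilon$ be continuous and positive, with*
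$$\varepsilon(t)\log t\to c\in(0,\infty).\tag{2.3}$$

*(i) There is $\Lambda=\Lambda(N)$ such that $\mathbb E\exp\big(\sigma_j^2\log j/(\Lambda c)\big)\le2$ for all large $j$.*

*(ii) If $w$ is a control, $\zeta>0$ and $I'>I(w)$, then for all large $t$,*
$$\mathbb P\Big(\sup_{u\le T}|W_{t+u}-W_t-w(u)|<\zeta\Big)\ge t^{-I'/c}.$$

*Proof.* For large $j$, the process $W$ on $[j,j+1]$ is a Brownian motion run for time at most $4c/\log j$. Its oscillation has Gaussian tails, which gives (i).

By the Cameron–Martin formula and symmetry, the probability in (ii) is at least
$$\exp\Big(-\int_0^T\frac{|\dot w(u)|^2}{4\varepsilon(t+u)}\,du\Big)\,\mathbb P\Big(\sup_{u\le T}|W_{t+u}-W_t|<\zeta\Big)=t^{-I(w)/c+o(1)}.\qquad\square$$

In the rest of this subsection $V=U+g$ is as in Theorem 1, and $a$ is a fixed point of $A$. The potential $V$ satisfies (H) with the same set $A$. We normalize $\min V=0$, and let $L$ bound the Hessian of $V$.

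**Lemma 2.** *There is $C'=C'(U,O)$ such that, for all $R,r>0$, some control of action at most $C'(1+\|\nabla g\|)$ makes the flow of $V$ map $B(0,R)$ into $B(a,r)$.*

*Proof.* Choose $R_0$ with $O\subset B(0,R_0)$ and $x\cdot\nabla U\ge\mu|x|^2/2$ for $|x|\ge R_0$. Choose $\rho_0$ so that $B(a,\rho_0)$ misses $O$ and $U$ is strongly convex on it. In finite time, the zero control takes $B(0,R)$ into $B(0,R_0)$, and $B(a,\rho_0)$ into $B(a,r)$. It therefore suffices to map $B(0,R_0)$ into $B(a,\rho_0)$.

*Step 1: a convex average.* Let $U_\theta$ be the convolution of $U$ with the Gaussian law $\mathcal N(0,\theta^2I)$. By (H) we have $U\ge\mu|x|^2/3-\text{const}$, and the same holds for $U_\theta$. Hence $U_\theta-\mu|x|^2/4$ has a minimum point $x_\theta$, where $\nabla^2U_\theta\ge(\mu/2)I$.

Translating a Gaussian density of variance $\theta^2$ by $x$ changes it by at most $|x|/\theta$ in $L^1$. So for large $\theta$, the measure $\nu=\mathcal N(x_\theta,\theta^2I)$ satisfies
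$$\int\nabla^2U(x+y)\,\nu(dy)\ge(\mu/3)I\qquad(|x|\le R_0+1).$$
Also $\nu(B(0,2R_0+3))=O(\theta^{-N})$. Condition $\nu$ on the complement of this ball, and approximate the result weakly by an empirical measure. Since $\nabla^2U$ is bounded and continuous, we obtain points $a_1,\dots,a_m$ with $|a_i|>2R_0+3$ and
$$\frac1m\sum_i\nabla^2U(x+a_i)\ge(\mu/4)I\qquad(|x|\le R_0+1).\tag{2.4}$$

*Step 2: contraction.* Let $\psi^i_t$ be the flow of the field $-\nabla U(x+a_i)+\nabla U(a_i)$. By (2.4), the mean of these fields contracts $B(0,R_0)$ exponentially towards $0$. By the Lie–Trotter formula we can fix $\tau$ and $n$ such that
$$\big(\psi^m_{\tau/(mn)}\circ\dots\circ\psi^1_{\tau/(mn)}\big)^n$$
maps $B(0,R_0)$ into $B(0,\rho_0/2)$, with all intermediate positions in $B(0,R_0+1)$.

After translation by $a_i$, the flow $\psi^i$ is the flow of $U$ under the control $\dot w=\nabla U(a_i)$. We thus have a finite sequence of translations and periods of constant $\dot w$ that maps $B(0,R_0)$ into $B(a,\rho_0/2)$. During those periods all points are at distance more than 2 from $O$. Nothing so far depends on $g$.

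*Step 3: the cost.* Carry out each translation by a linear control of duration $\vartheta/(1+\|\nabla g\|)$. The drift causes an error $O(\vartheta)$ in each translation, uniformly in $g$. As long as the accumulated error is below 1, the remaining periods do not feel $g$, so they amplify errors by a factor independent of $g$. Hence some $\vartheta$ independent of $g$ keeps the total error below $\min(1,\rho_0/2)$. The action is $O(1+\|\nabla g\|)$. $\square$

**Lemma 3.** *Assume (2.2). For each $\rho>0$ there are $r\in(0,\rho)$ and $\eta\in(0,1)$ such that, for all large integers $s$,*
$$\mathbb P\big(\operatorname{dist}(\varphi_{s,t}x,A)\ge\rho\big)\le s^{-\eta}\qquad\big(x\in B(a,r),\ s\le t\le s+\sqrt s\,\big).$$

*Proof.* For $t\le s+1$ we have $|\varphi_{s,t}x-a|\le(r+\sigma_s)e^L$, and Lemma 1(i) applies when $r$ is small.

Let $t\ge s+1$. Put $F=\{\operatorname{dist}(\cdot,A)\ge\rho\}$, $v=\min_FV>0$ and $q=e^{-V/\varepsilon(s)}$. For $s\le u\le s+\sqrt s$,
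$$\operatorname{div}\big(\varepsilon(u)\nabla q+q\nabla V\big)=\Big(1-\frac{\varepsilon(u)}{\varepsilon(s)}\Big)\Big(\Delta V-\frac{|\nabla V|^2}{\varepsilon(s)}\Big)q\le\frac{NL}{\sqrt s}\,q.$$
So $e^{NL(u-s)/\sqrt s}q$ is a supersolution of the forward equation. It dominates the minimal nonnegative solution with initial value $q$, whence
$$\int q(y)\,\mathbb P(\varphi_{s,t}y\in F)\,dy\le e^{NL}\int_Fq\le Ce^{-v/\varepsilon(s)}.$$
Since $V\le Lr^2$ on $B(a,r)$, some $y\in B(a,r)$ satisfies
$$\mathbb P(\varphi_{s,t}y\in F)\le C_re^{(Lr^2-v)/\varepsilon(s)}.$$

We pass from $y$ to $x$ by a change of measure, as in [1]. The process $\varphi_{s,u}x+(s+1-u)^+(y-x)$ starts at $y$ and agrees with $\varphi_{s,u}x$ after time $s+1$. It solves the equation with an additional drift, which is bounded by $2r(1+L)$ and vanishes after time $s+1$. Girsanov's theorem and the Cauchy–Schwarz inequality give
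$$\mathbb P(\varphi_{s,t}x\in F)^2\le e^{Cr^2/\varepsilon(s)}\,\mathbb P(\varphi_{s,t}y\in F),$$
with $C$ independent of $r$. For small $r$ and large $s$, the right side is at most $e^{-v/(2\varepsilon(s))}$. $\square$

*Proof of Theorem 1.* Take $C(U,O)=4C'$. Fix $\rho>0$, as small as we please, such that $\nabla^2V\ge\lambda I$ with $\lambda>0$ on the $2\rho$-neighbourhood of $A$. Let $r$ and $\eta$ be given by Lemma 3.

*Step 1: collapse times.* Put $\bar\sigma=\sqrt{2\Lambda c}$, so that $\mathbb P(\sigma_j>\bar\sigma)\le2j^{-2}$ for large $j$. Suppose $\sigma_j\le\bar\sigma$. For any solution $z$, the function $y_t=z_t-(W_t-W_j)$ satisfies
$$y\cdot\dot y\le-\mu|y|^2/2+\text{const}\quad\text{on }[j,j+1].$$
Hence $|z_{j+1}|\le e^{-\mu/2}|z_j|+\text{const}$. So there is a ball $B(0,R)\ni a$ which, at integer times, is invariant and absorbs bounded sets for as long as $\sigma_j\le\bar\sigma$.

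Take the control $w$ of Lemma 2 for the radii $R$ and $r/2$, and extend it to an integer duration $T$ with $\dot w=0$. There is $\zeta>0$ such that every driving path within $\zeta$ of $w$ maps $B(0,R)$ into $B(a,r)$. Call an integer $j$ a *collapse time* if the increment of $W$ on $[j-T,j]$ is such a path.

Let $E_s$ be the event that, for all integers $j\ge s$, we have $\sigma_j\le\bar\sigma$ and the interval $[j+T,j+\sqrt j/4]$ contains a collapse time. This interval offers of order $\sqrt j$ independent trials. Since $I(w)<c/4$, each succeeds with probability at least $j^{-1/4}$ for large $j$. Thus $\mathbb P(E_s)\to1$.

*Step 2: one trajectory.* Let $s$ be a large integer and put $z_t=\varphi_{s,t}a$. We claim that
$$\mathbb P\big(\operatorname{dist}(z_t,A)\ge\rho,\ E_s\big)\le2t^{-\eta}\qquad(t\ge s).\tag{2.5}$$
For $t\le s+\sqrt s$ this follows from Lemma 3. For larger $t$, let $\tau$ be the first collapse time at or after $\lfloor t-\sqrt t/2\rfloor+T$. On $E_s$ we have $z_\tau\in B(a,r)$ and $\tau\le t\le\tau+\sqrt\tau$. The Markov property at $\tau$ and Lemma 3 give (2.5).

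Let $\Theta(u)$ be the time spent in $\{\operatorname{dist}(\cdot,A)\ge\rho\}$ by $z$ during $[s,s+u]$. Put $\theta=\lambda/(2\lambda+2L)$. We have $\mathbb P(\Theta(1)=0)\to1$ as $s\to\infty$. By (2.5) and Markov's inequality,
$$\sum_{k\ge1}\mathbb P\big(\Theta(2^k)>\theta2^{k-1},\ E_s\big)\le C\sum_{k\ge1}\min(s^{-\eta},2^{-k\eta})\to0.$$
So the event $F_s=E_s\cap\{\Theta(u)\le\theta u\text{ for all }u\ge0\}$ has probability tending to 1. It depends only on the noise after time $s$.

*Step 3: its neighbours.* For $x\in B(a,r)$ put $d(t)=|\varphi_{s,t}x-z_t|$. As long as $d<\rho$, we have $\dot d\le-\lambda d$ when $\operatorname{dist}(z_t,A)<\rho$, and $\dot d\le Ld$ otherwise. On $F_s$ it follows that $d$ never reaches $\rho$, and that
$$d(s+u)\le re^{-\lambda u+(\lambda+L)\Theta(u)}\le re^{-\lambda u/2}.\tag{2.6}$$

*Step 4: bounded sets.* Let $K$ be a ball, and let $\tau_n$ be the first collapse time at or after $n+T$. Almost surely $\varphi_j(K)\subset B(0,R)$ for all large $j$. By this and the Markov property, the event
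$$\{\varphi_{\tau_n}(K)\subset B(a,r)\}\cap F_{\tau_n}$$
has probability tending to 1 as $n\to\infty$. Then (2.6) proves the almost sure assertion. Together with (2.5), it also gives
$$\mathbb P\Big(\sup_{x\in K}\operatorname{dist}(\varphi_tx,A)\ge2\rho\Big)\to0.$$
The condition on $c$ did not involve $\rho$, so this proves (1.3). $\square$

### 2.2 Small Perturbations That Prevent Simultaneous Convergence

In this subsection $N\ge2$, and the schedule need only satisfy (2.3).

**Theorem 2.** *There is $\kappa=\kappa(N)>0$ with the following property. Let $O$ be an open ball of radius $R$, and let $G>0$ satisfy $\sup_O|\nabla U|\le\kappa G$. For every $\delta>0$ there is $g\in C_c^\infty(O)$ with*
$$\|g\|\le\delta,\qquad\|\nabla g\|\le G,$$
*such that the following holds for each $c\le\kappa GR$. Almost surely there is a ball $K$ whose image under the flow of $U+g$ meets $O$ at all times.*

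**Theorem 3.** *Let $\nabla U$ be bounded. For every $\delta>0$ there is a smooth periodic $g$, minimal at $0$ and with $\|g\|\le\delta$, such that the following holds for each $c>0$ and each $d>0$. Almost surely there is a ball $K$ whose image under the flow of $U+g$ has diameter at least $d$ at all times.*

In both theorems, a sufficiently large deterministic ball $K$ works with probability as close to 1 as we wish. Hence (1.3) fails in Theorem 2 if $\bar O$ contains no global minimum of $U+g$. It fails in Theorem 3 if the global minima of $U+g$ form a nonempty bounded set.

Both theorems follow by scaling from the next statement. Write $Q(p,d)=\{x:|x-p|_\infty\le d\}$.

**Proposition 1.** *There are a smooth $\mathbb Z^N$-periodic function $P$, minimal on $\mathbb Z^N$, and constants $b_0,C_0>0$, all depending only on $N$, with the following property. Assume (2.3) and put $D=\lceil C_0(1+c)\rceil$. Let $p,p'\in\mathbb Z^N$ satisfy $|p-p'|_\infty\ge3D$, and let $V$ be a potential with*
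$$|\nabla V-\nabla P|\le b_0\quad\text{on }Q(p,2D)\cup Q(p',2D).\tag{2.7}$$
*Then almost surely there is a ball whose image under the flow of $V$ meets both $Q(p,D)$ and $Q(p',D)$ at all times.*

*Proof.*

*Step 1: the landscape.* Choose $f$ such that $f(|x|)$ is smooth, $f'>0$ on $(0,\frac14)$ and $f=0$ on $[\frac14,\infty)$. Put
$$P_0(x)=\sum_{y\in\mathbb Z^N}f(|x-y|),\qquad P(x)=P_0(x)-k\sum_{i=1}^N\cos2\pi x_i,$$
where $k>0$ is chosen below. To each lattice point $y$ we attach the *pit* $B(y,\frac14)$, the *core* $H_y=B(y,\frac18)$ and the sphere $\Sigma_y=\{x:|x-y|=\frac13\}$. We call $[j,j+1]$ *window* $j$.

We choose constants $0<s_0<s_1$, $k$ and $b_0$ so that solutions for $V$ have the following four properties in the region (2.7).

**(a)** *If $\sigma_j\le s_1$, a solution that is in $H_y$ at time $j$ stays in the pit during window $j$ and is in $H_y$ at time $j+1$.*

The noiseless flow of $P_0$ maps $H_y$ into its interior in unit time. By Gronwall's inequality, (a) holds for some $s_1>0$, provided $|\nabla V-\nabla P_0|\le s_1$.

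**(b)** *There are $\zeta_1>0$ and finitely many controls, of a common integer duration and of action less than $s_1^2/(8\Lambda)$, with this property. For any neighbouring lattice points $y,y'$ and any $x\in\Sigma_y$, one of the controls is such that every driving path within $\zeta_1$ of it takes $x$ into $H_{y'}$.*

Consider first the potential $P_0$. Since $N\ge2$, a smooth path joins $x$ to the boundary of the pit at $y'$ without entering any pit. This is the only place where the dimension is used. The drift vanishes along this path, so following it slowly costs arbitrarily little action. A further arbitrarily cheap push enters the pit, and the zero control then leads into the interior of $H_{y'}$.

Compactness of $\Sigma_y$, periodicity and Gronwall's inequality now give (b), provided $|\nabla V-\nabla P_0|\le\zeta_1$. We fix $k$ with $(2\pi\sqrt N+1)k\le\min(s_1,\zeta_1)$, and require $b_0\le k$. The provisos in (a) and (b) are then met.

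**(c)** *During any run of consecutive windows with $\sigma_j\le s_0$, each coordinate of a solution changes by at most 2.*

Take $s_0<\min(s_1,k,\frac1{20})$. On a strip $x_i\in m+[0.3,0.4]$ with $m\in\mathbb Z$, the gradient of $P_0$ vanishes. The $i$th component of the drift there is at most $-2\pi k\sin(0.8\pi)+b_0\le-2k$. Crossing the strip upwards in time $u$ therefore needs a noise increment of at least $0.1+2ku$. The available increment is at most $s_0(u+2)$, which is smaller. Likewise the strips $m+[0.6,0.7]$ cannot be crossed downwards. This gives (c).

**(d)** *There are $\zeta_0>0$ and finitely many controls, of a common integer duration and of action less than $s_0^2/(8\Lambda)$, with this property. For any $x$, one of the controls is such that every driving path within $\zeta_0$ of it takes $x$ into some core.*

Under the noiseless flow of $P$, every point of the open unit cube centred at $y\in\mathbb Z^N$ converges to $y$, because each $|x_i-y_i|$ decreases to 0. The union of these cubes is dense. If $z^0$ is the noiseless solution from $x$, the path $z^0_u+uv$, $0\le u\le1$, costs action $O(|v|^2)$. It ends in one of the cubes for suitable arbitrarily small $v$. Periodicity, compactness and Gronwall's inequality give (d), provided $b_0\le\zeta_0$. We set $b_0=\min(k,\zeta_0)$.

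In (b) and (d), the solution and the centre of its final core stay within some distance $C_1=C_1(N)$ of $x$. For large $C_0$, all pieces of trajectories used below therefore lie in the region (2.7).

*Step 2: three likely events.* Call window $j$ *violent* if $\sigma_j>s_1$, and *calm* if $\sigma_j\le s_0$. Put $e_i=s_i^2/(2\Lambda c)$ for $i=0,1$. Let $\Gamma$ be the segment from $p$ to $p'$. For a large integer $n$, consider the compact connected sets
$$S_t=\varphi_{n,t}(\Gamma),\qquad t\ge n.$$

It suffices to show that, with probability tending to 1 as $n\to\infty$, the set $S_t$ meets both cubes for all $t\ge n$. Indeed, any ball containing the compact set $\bigcup_{t\le n}\varphi_t^{-1}(\Gamma)$ then has the required property.

Suppose $e_1>\frac12$. By Lemma 1(i), the probability of a violent window after time $n$ tends to 0, and (a) finishes the proof. So assume $e_1\le\frac12$.

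For an integer $t\ge n$ put $\ell_i=\lceil t^{e_i}\rceil$, and call $[t,t+\ell_1]$ the *block* at $t$. A window $j$ of the block is *counted* if it is not calm and the block has a violent window $j'$ with $j'\le j\le j'+\ell_0$. In particular, the violent windows of the block are counted.

Consider the following statements. In them $q\in\{p,p'\}$, and $J$ is any interval of integer times in $[t,2t]$.

**(I)** The sum of $\sigma_j^2$ over the counted windows is at most $4\Lambda c$.

**(II)** Let $d\le D$ be a nonnegative integer, and let $J$ have length at least $\ell_0$. If $S_j$ meets $Q(q,d)$ for all $j\in J$, then for some $j\in J$ it meets a core with centre in $Q(q,d+C_1)$.

**(III)** Let $y,y'\in Q(q,D)$ be neighbouring lattice points, and let $J$ have length at least $t^{e_1/2}$. If $S_j$ meets $\Sigma_y$ for all $j\in J$, then it meets $H_{y'}$ for some $j\in J$.

Suppose (I) fails. List the counted windows in order, and stop when the sum first exceeds $4\Lambda c$. The list has at most $k_0=1+4\Lambda c/s_0^2$ members, say $v$ violent ones and $u$ others. Each of the others follows a listed violent window within time $\ell_0$. So there are at most $\ell_1^v(v\ell_0)^u$ choices of positions. For each choice, the sum of the $\sigma_j^2$ must be at least
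$$\max\big(4\Lambda c,\ vs_1^2+us_0^2\big)\ge\Lambda c\,(2+ve_1+ue_0).$$
By Lemma 1(i) and independence, this has probability at most $2^{k_0}t^{-2-ve_1-ue_0}$. Hence (I) fails with probability $O(t^{-2})$.

For (II) and (III), divide $J$ into consecutive trials of the duration given in (d) or (b). Cover the relevant cube or sphere by finitely many closed sets, each served by one control. At the start of a trial, select the control of the first of these sets that $S_j$ meets. This choice depends only on the past.

By Lemma 1(ii), the trial succeeds with conditional probability at least $t^{-e_0/4}$ in (II), and at least $t^{-e_1/4}$ in (III). For a given $J$, the probability of failure is thus at most $\exp(-t^\chi)$ for some $\chi>0$ and all large $t$. There are only polynomially many choices of $J,q,d,y,y'$.

These bounds are summable in $t$ and do not depend on $n$. So with probability tending to 1, statements (I)–(III) hold for all integers $t\ge n$. We work on this event from now on.

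*Step 3: the set retreats only a limited distance.* Call an integer time $t$ *good* if $S_t$ meets both $H_p$ and $H_{p'}$. The time $n$ is good. Let $t\ge n$ be good, and fix $q\in\{p,p'\}$. We show that $S$ meets $Q(q,D)$ throughout the block at $t$.

Form the union of the intervals $[j,j+1+\ell_0]$ over the violent windows $j$ of the block, and call its components *episodes*. Outside the episodes, an occupied core remains occupied, by (a).

Suppose that at the start of an episode $S$ meets a core with centre in $Q(q,d)$, and follow one trajectory from this core. Let $Z$ be the sum of $\sigma_j^2$ over the counted windows of the episode. Their number is between 1 and $Z/s_0^2$.

In a counted window the trajectory moves by at most $\sigma_j+\|\nabla P\|+b_0$. The other windows of the episode that lie in the block are calm. They form at most $Z/s_0^2$ runs, and (c) applies to each run. Hence the trajectory stays in $Q(q,d+C_2Z)$ until the episode or the block ends, where $C_2=C_2(N)$.

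If the episode ends within the block, its last $\ell_0$ windows are not violent. By (II), at some time during them $S$ meets a core with centre in $Q(q,d+C_3Z)$, where $C_3=C_3(N)\ge C_2$. By (a), this core stays occupied until the next episode or the end of the block.

We start with $d=0$ and add up over the episodes. By (I), all the distances that occur are at most $4\Lambda C_3c+1$. This is at most $D$ when $C_0$ is large, which also justifies the uses of (II).

*Step 4: the set recovers.* The block has at most $k_0$ violent windows, and $\ell_0=o(\ell_1)$. For large $n$ it therefore contains an interval $J^*$ with integer endpoints, of length at least $\ell_1/(2k_0+2)$, whose interior meets no episode.

At the start of $J^*$, the set $S$ meets a core $H_y$ with $y\in Q(p,D)$. By (a), it does so at all integer times of $J^*$. By Step 3, it also meets $Q(p',D)$, which lies outside $\Sigma_y$. Since $S$ is connected, it meets $\Sigma_y$ at all these times.

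If $y\ne p$, let $y'$ be a neighbour of $y$ that is one lattice step closer to $p$. By (III), the core $H_{y'}$ becomes occupied within time $\lceil t^{e_1/2}\rceil$. By (a), it stays occupied for the rest of $J^*$. After at most $ND$ such steps, $H_p$ is occupied. There is enough time, because $ND\lceil t^{e_1/2}\rceil=o(\ell_1)$. The same argument applies to $p'$, so the right endpoint of $J^*$ is good.

Thus the block at each good time contains a later good time. By Step 3, $S_t$ meets both cubes for all $t\ge n$. $\square$

*Proof of Theorem 2.* Let $O$ be centred at 0. Take a cutoff $\xi\in C_c^\infty(O)$ with $0\le\xi\le1$, $\xi=1$ on $B(0,R/2)$ and $\|\nabla\xi\|\le4/R$. Put $C_4=\|\nabla P\|+4\|P\|$ and $G'=G/C_4$. For $0<h\le R$ let
$$g(x)=G'h\,\xi(x)P(x/h).$$
Then $\|\nabla g\|\le G$ and $\|g\|\le Gh$.

The process $h^{-1}z_{ht/G'}$ solves (2.1) with potential and schedule
$$V(x)=\frac{(U+g)(hx)}{G'h},\qquad\tilde\varepsilon(t)=\frac{\varepsilon(ht/G')}{G'h}.\tag{2.8}$$
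This schedule satisfies (2.3) with constant $\tilde c=c/(G'h)\le\kappa C_4R/h$. On $B(0,R/(2h))$ we have $|\nabla V-\nabla P|\le\kappa C_4$.

Put $D=\lceil C_0(1+\tilde c)\rceil$, $p=0$ and $p'=(3D,0,\dots,0)$. The cubes in (2.7) lie in $B(0,5\sqrt ND)$. Choose $\kappa$ so that $\kappa C_4\le b_0$ and $5\sqrt NC_0\kappa C_4\le\frac14$. Then choose $h\le\delta/G$ so that $5\sqrt N(C_0+1)\le R/(4h)$. This choice does not depend on $c$, and it places the cubes in $B(0,R/(2h))$. Proposition 1 gives the result. $\square$

*Proof of Theorem 3.* Take $G'>\|\nabla U\|/b_0$, and let $g(x)=G'hP(x/h)$ with $h$ so small that $\|g\|\le\delta$. After the scaling (2.8), the inequality in (2.7) holds on all of $\mathbb R^N$. Proposition 1 then applies for every $c$, with $p$ and $p'$ as far apart as we wish. $\square$

### 2.3 Relation with the Critical Constant of Simulated Annealing

Fix $c_1$ in (2.2). Let $c_{\rm sim}(U)$ be the infimum of those $c_0\ge0$ for which simultaneous convergence holds whenever $c>c_0$, with $\inf\emptyset=\infty$. Define $c_{\rm pt}(U)$ in the same way for convergence in probability from each single initial state. Put
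$$c_*(U)=\sup_{x,y}\Big(\inf_{\pi}\max_{u}U(\pi(u))-U(x)-U(y)\Big)+\min U,$$
where $\pi$ ranges over continuous paths from $x$ to $y$.

The theorem of Royer and Miclo [11, 12] states that $c_{\rm pt}(U)\le c_*(U)$ if $U$ and $|\nabla U|$ tend to infinity and $|\nabla U|^2-\Delta U$ is bounded below. These conditions hold under (H).

**Corollary 1.** *Let $N\ge2$, let $U$ satisfy (H), and let $O$ be an open ball whose closure misses $A$. Put*
$$\mathcal G(\delta,G)=\{g\in C_c^\infty(O):\ \|g\|\le\delta,\ \|\nabla g\|\le G\}.$$
*There are positive constants $k_1,k_2,G_0$, depending only on $U$ and $O$, such that for all $G\ge G_0$ and $0<\delta<\min_{\bar O}U-\min U$,*
$$\sup_{g\in\mathcal G(\delta,G)}c_{\rm pt}(U+g)\le c_*(U)+3\delta,\qquad k_1G\le\sup_{g\in\mathcal G(\delta,G)}c_{\rm sim}(U+g)\le k_2G.$$

*Proof.* These perturbations preserve (H), $A$ and $\min U$. They therefore increase $c_*$ by at most $3\delta$. The bounds on $c_{\rm sim}$ are Theorems 1 and 2. $\square$

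**Remark 1.** For $U=|x|^2/2$ we have $c_*(U)=0$. So in dimension $N\ge2$, one perturbation can make $c_{\rm sim}$ arbitrarily large while leaving $c_{\rm pt}$ arbitrarily small. By interpolation, it can be taken arbitrarily small in any given Hölder norm of exponent below 1. Theorem 1 shows that exponent 1 is the exact limit. In dimension one the two constants are equal for all these potentials, by Example 1.

**Remark 2.** Apply Theorem 3 to $U=\sqrt{1+|x|^2}$. Then $V=U+g$ has a single nondegenerate global minimum and $c_*(V)\le4\delta$, yet $c_{\rm sim}(V)=\infty$. So the dissipativity in (H) cannot be replaced by linear growth of the potential.

Single trajectories can still be annealed here. Fournier and Tardif [7] prove convergence in probability for smooth $V$ with $V\to\infty$ and $\int e^{-V}<\infty$, for the equation
$$dX_t=dB_t-\frac{\log(t+c_1)}{2c}\nabla V(X_t)\,dt,\qquad c>c_*(V).$$
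After a time change this is (2.1) with a schedule satisfying (2.3), so Theorem 3 applies to the same process.

**Remark 3.** Corollary 1 determines the worst case up to constant factors. We do not have a formula for $c_{\rm sim}$ of an individual potential when $N\ge2$.

## 3 Applications to Statistical Procedures

The continuous Robbins–Monro procedure of [5] is
$$dY_t=\alpha(t)\big(-\nabla U(Y_t)\,dt+dB_t\big),\qquad\alpha(t)=\frac{\gamma^2}{\log\big(\int_0^t\alpha(u)\,du+c_1\big)}.\tag{3.1}$$
Here $B$ is the accumulated measurement error. Write $Y_t(x)$ for the run that starts at $x$, all runs having the same errors.

**Theorem 4.** *Let $U$ be smooth with bounded Hessian, and assume (H).*

1. *For all sufficiently large $\gamma$, the procedure (3.1) converges simultaneously. Moreover, almost surely, for every bounded $K$,*
$$\limsup_{t\to\infty}\frac{\log t}{t}\,\log\sup_{x,x'\in K}|Y_t(x)-Y_t(x')|<0.$$

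2. *Let $N\ge2$, $\gamma^2>2c_*(U)$ and $\delta>0$, and let $O$ be an open ball whose closure misses $A$. There are $g\in C_c^\infty(O)$ with $\|g\|\le\delta$ and a ball $K$ such that $U+g$ has the same global minima as $U$, and the following holds for the procedure applied to $U+g$. Each $Y_t(x)$ converges to $A$ in probability, but*
$$\mathbb P\big(\text{for every }t\ge0\text{ there is }x\in K\text{ with }Y_t(x)\in O\big)\ge1-\delta.$$

*Proof.* The time change $s(t)=\int_0^t\alpha$ is deterministic, so it is common to all runs. It turns (3.1) into (2.1)–(2.2). Integrating $s'\log(s+c_1)=\gamma^2$ gives $s(t)\sim\gamma^2t/\log t$. Part 1 now follows from Theorem 1.

For part 2, decrease $\delta$ until $\delta<\min_{\bar O}U-\min U$ and $c_*(U)+3\delta<\gamma^2/2$. Apply Theorem 2 with $G$ large enough, and use the bound on $c_{\rm pt}$ in Corollary 1. $\square$

The diffusion model of the Kiefer–Wolfowitz procedure in [5] is (1.1), with $1/\beta(t)$ as the span of the difference quotient. Theorem 4 holds for it under (1.2) by the same proof, with $1/s(t)$ in place of $(\log t)/t$.
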